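# THE FREQUENCY OF HIERARCHICAL DECOMPOSITION IN LINEAR ECONOMIC MODELS

Claude

*Autonomous unpublished manuscript*

Kydland showed that prices and an ordering of the divisions will sometimes decentralize a linear program. We determine how often. Suppose that the divisional feasible sets are bounded, that each division can vary its resources independently, that the optimum is unique, and that the resource vector is uniformly distributed over its feasible values. The frequency of success is then independent of the objective function. For every pattern of $m$ global constraints on $p$ divisions we find, within a factor $\exp O(p\ln(2+m/p))$, the highest frequency that any technology can maintain over all sizes of the divisions. The transportation problem attains it to this accuracy. With one constraint for each pair of divisions, it is $(\sqrt e/2)^{m+O(p\ln p)}$.

## 1. Introduction

Equilibrium prices are usually not enough to lead the divisions of a linear economy to the overall optimum. In the procedure of Dantzig-Wolfe [5] the central unit ends by dictating weights on earlier proposals. Charnes-Clower-Kortanek [3] supplement the prices with preemptive goals.

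Kydland [13] proposed to let the divisions decide in turn, the last user of each resource taking what remains of it. He proved that this is sufficient when the number of global constraints completed by each division equals the excess of its basic variables over its own constraints. This test is applied to one problem at a time, after the problem has been solved. His last example fails it for one objective function and passes it for another. We know of no estimate of how often it is passed.

Our purpose is to find how often the procedure can succeed, even with the best choice of prices, ordering and technology. Under assumptions (A1)–(A3) below, a change of objective moves the set of resource vectors at which it succeeds but never changes the volume of that set. The procedure succeeds nearly always if each division is much larger than its predecessors. But if each pair of divisions shares one constraint, then every technology has sizes at which the frequency is at most $p!\,(\sqrt e/2)^m$, and the constant $\sqrt e/2=0.824\ldots$ cannot be lowered. We find the corresponding exponent for every pattern of constraints.

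The geometric tools are known. Walkup-Wets [18] partition the right-hand sides of a linear program by optimal bases, and Klatt-Munk-Zemel [12] study small random perturbations of them. Theorem 1(a) interprets the mixed subdivisions of Betke [2] and Huber-Sturmfels [9]. Rescaling a volume polynomial to estimate its coefficients is an idea of Gurvits [6], and inequality (3) is the tangent inequality used by Anari et al. [1]. What we add is the identification of Kydland's condition with the extreme coefficients of such a polynomial, and the resulting limits on his procedure.

In §2 we compute the frequency and prove the bounds. In §3 we consider a planner whose uncertainty is not uniform. Examples follow in §4 and concluding remarks in §5.

## 2. The Frequency of Hierarchical Decomposition

The master problem is

$$\text{(M)}\qquad \text{maximize } \sum_{j=1}^p c_jx_j\quad\text{s. t.}\quad \sum_{j=1}^p C_jx_j=b,\quad x_j\in t_jX_j,\quad j=1,\dots,p.$$

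Here $X_j=\{x_j\ge0: A_jx_j=d_j\}$, the number $t_j>0$ is the *size* of division $j$, and $b\in\mathbb R^m$ is the resource vector. The data other than $t$ and $b$ will be called a *firm*. Let $E_j$ be the set of nonzero rows of $C_j$; these rows *involve* division $j$. The sets $E_j$ are nonempty, cover all rows, and form the *pattern* of the firm. A pattern is *pairwise* if every row involves exactly two divisions, as pass-over constraints do.

We assume throughout:

- (A1) Each $X_j$ is nonempty and bounded.
- (A2) $K_j=C_jX_j$ has an interior point in the coordinate subspace $\mathbb R^{E_j}$.
- (A3) For every $t$ and every feasible $b$, the optimum $\bar x$ of (M) is unique.

The edges of the feasible set have only finitely many possible directions, so (A3) holds for all objectives outside finitely many hyperplanes.

For an ordering $\sigma$ of the divisions, let $R_j=R_j(\sigma)$ be the rows in which $j$ is the last division involved. Put $\nu_j(\sigma)=|R_j|$; this is Kydland's $m_{0j}$. Once its predecessors have chosen their parts of $\bar x$, division $j$ solves

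$$(\mathrm P_j)\qquad\text{maximize } \tilde c_jx_j\quad\text{s. t.}\quad x_j\in t_jX_j,\quad (C_jx_j)_i=\Big(b-\sum_{k\text{ before }j}C_k\bar x_k\Big)_i,\quad i\in R_j.$$

A *goal* is a further linear equation or inequality added to one of these problems.

**Definition 1.** An ordering *succeeds* if there are prices $\tilde c_j$ making $\bar x_j$ the only solution of $(\mathrm P_j)$ for every $j$. It *needs* $g$ goals if $g$ is the least total number of goals that makes this possible.

The prices are unrestricted and may depend on all the data. Our bounds therefore apply to every rule for choosing them.¹

Let $r_j$ be the dimension of the smallest face of $t_jX_j$ containing $\bar x_j$. For a nondegenerate problem this is Kydland's $r_j$. We write $\delta(x,y)=\sum_j\max(x_j-y_j,0)$. The sufficiency part of the following lemma is Theorem 3 of [13].

LEMMA. *The ordering $\sigma$ needs at least $\delta(r,\nu(\sigma))$ goals. If $\sum r_j=m$, it succeeds if and only if $r=\nu(\sigma)$.*

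PROOF. Let $L_j$ be the space of directions of the smallest face containing $\bar x_j$. If division $j$ has fewer than $r_j-\nu_j$ goals, some nonzero $h\in L_j$ is annihilated by their left-hand sides and by the rows $R_j$. Then $\bar x_j\pm\varepsilon h$ are both feasible for small $\varepsilon$, and no prices make $\bar x_j$ the only solution. This proves the first statement. Since $\sum\nu_j=m$, it also proves necessity in the second.

The map $(h_j)\mapsto\sum C_jh_j$ is injective on $\prod L_j$, for otherwise $\bar x$ would be the midpoint of two other feasible plans, contrary to (A3). If $r=\nu(\sigma)$, its matrix is block triangular with square diagonal blocks, and these must be nonsingular. Hence $\bar x_j$ is the only point of its face satisfying the rows $R_j$. Choose prices whose maximum over $t_jX_j$ is attained exactly on that face. Q.E.D.

**Definition 2.** Let $b$ be uniformly distributed over the set $\sum t_jK_j$ of feasible resource vectors. We denote by $\pi_\sigma(t)$ the probability that $\sigma$ succeeds. The *frequency* $\Pi(t)$ is the probability that at least one ordering succeeds.

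Write $t^r=\prod t_j^{r_j}$ and $r!=\prod r_j!$. For compact convex sets $K_j\subset\mathbb R^m$, the volume

$$f(t)=\operatorname{vol}\Big(\sum t_jK_j\Big)=\sum_r w_rt^r$$

is a homogeneous polynomial of degree $m$ with nonnegative coefficients. We use three classical facts about it [16, Chapters 5 and 7]; see also [10].

- (V1) Each $w_r$ is unchanged by translating the sets and does not decrease when they are enlarged.
- (V2) $f^{1/m}$ is concave on $t\ge0$ (Brunn-Minkowski).
- (V3) The numbers $W_r=r!\,w_r$ satisfy $W_r^2\ge W_{r+h}W_{r-h}$ when $h$ is the difference of two unit vectors and $r\pm h\ge0$ (Alexandrov-Fenchel).

An *assignment* gives each row to one of the divisions it involves. Its *count* is the vector recording how many rows each division receives. Let $Z$ be the set of counts and $B$ its convex hull. If the numbers $a_j$ increase strictly along $\sigma$, the only assignment maximizing $\sum a_jr_j$ is the one giving $R_j(\sigma)$ to $j$. Thus **the vertices of $B$ are exactly the vectors $\nu(\sigma)$**.

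THEOREM 1. *(a) Whatever the objective function, the vector $(r_1,\dots,r_p)$ takes the value $r$ with probability $w_rt^r/f(t)$.*

*(b) $w_r>0$ if and only if $r\in Z$.*

*(c) Let $K_j|R_j$ be the projection of $K_j$ on the coordinates $R_j$, its volume being 1 if $R_j$ is empty. Then*

$$\pi_\sigma(t)=\frac{\prod_j\operatorname{vol}(t_jK_j|R_j)}{\operatorname{vol}(\sum_j t_jK_j)},\tag{1}$$

*and $\Pi(t)$ is the sum of these numbers, with one ordering for each vertex of $B$.*

PROOF. Call a list $(F_1,\dots,F_p)$ of faces of the $X_j$ *supported* if, for some price vector $v$, every point of $F_j$ maximizes $(c_j-vC_j)x_j$ over $X_j$, for all $j$. This property involves neither $t$ nor $b$. By duality, a plan with each $x_j$ in the relative interior of $t_jF_j$ is optimal for $b=\sum C_jx_j$ exactly when the list is supported.

Call the set of vectors $b$ obtained in this way from a supported list its *cell*. By (A3) the cells partition $\sum t_jK_j$, and each is an injective linear image of the product of the relative interiors. Its dimension is therefore $\sum r_j$, where $r_j=\dim F_j$. Cells of dimension below $m$ have volume zero. The volume of any other cell is $t^r$ times its volume at unit sizes. Summing over cells and comparing with the coefficients of $f$ gives (a).

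By (A1) and (A2), $K_j$ lies between two cubes in $\mathbb R^{E_j}$. For unit cubes the volume polynomial is $\prod_i\sum_{j:\,i\in E_j}t_j$. Hence (b) follows from (V1).

By the Lemma and (a), $\pi_\sigma=w_\nu t^\nu/f(t)$ with $\nu=\nu(\sigma)$, and $\Pi$ is the probability that $r$ is a vertex of $B$. To find $w_\nu$, number the divisions according to $\sigma$, put $t_j=s^j$, and let $s\to\infty$. Since $\nu$ alone maximizes $\sum jr_j$ on $Z$, we have $f(t)/t^\nu\to w_\nu$. Now divide the coordinates in $R_j$ by $t_j$, for each $j$. This divides volumes by $t^\nu$, and the image of $\sum t_jK_j$ converges to the product of the sets $K_j|R_j$. Continuity of volume on compact convex sets gives (1). Q.E.D.

The last argument also shows that $\pi_\sigma\to1$ when the sizes increase rapidly along $\sigma$. To see what happens at other sizes, consider the *elasticities*

$$\rho_j=\partial\ln f/\partial\ln t_j .$$

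By Theorem 1, $\rho$ is the mean of $r$, so $\sum\rho_j=m$. Put $D(\nu,\rho)=\sum\nu_j\ln(\nu_j/\rho_j)$, omitting terms with $\nu_j=0$.

THEOREM 2. *For every firm, all sizes and every ordering,*

$$\pi_\sigma(t)\le e^{-D(\nu(\sigma),\rho)}.\tag{2}$$

*With probability at least $1-e^{-p}$ we have $\delta(\rho,r)=\delta(r,\rho)\le\sqrt{mp}$, and then every ordering $\sigma$ needs at least $\delta(\rho,\nu(\sigma))-\sqrt{mp}$ goals.*

PROOF. We have $\mathbf E z^r=f(t_1z_1,\dots,t_pz_p)/f(t)$. By (V2) the $m$th root of this function lies below its tangent plane at $z=(1,\dots,1)$. Hence

$$\mathbf E z^r\le\Big(\sum\rho_jz_j/m\Big)^m,\qquad z\ge0.\tag{3}$$

Taking $z_j=\nu_j/\rho_j$, with $z_j=0$ when $\nu_j=0$, and keeping only the term $r=\nu$ gives (2).

For a set $S$ of divisions write $r(S)=\sum_{j\in S}r_j$. By (3), the moment generating function of $r(S)$ is at most that of a binomial variable with $m$ trials and mean $\rho(S)$. Hoeffding's estimate [8] therefore bounds the probability of $r(S)-\rho(S)\ge a$ by $e^{-2a^2/m}$. Take $a=\sqrt{mp}$ and sum over the $2^p$ sets. The total is below $e^{-p}$, and $\delta(r,\rho)=\max_S[r(S)-\rho(S)]$. The last statement follows from the Lemma and the triangle inequality for $\delta$. Q.E.D.

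We now ask for the highest frequency that a firm with a given pattern can maintain over all sizes.

**Definition 3.** The *transportation firm* of a pattern has $X_j=\{x\in\mathbb R^{E_j}:x\ge0,\ \sum_ix_i\le1\}$, written with a slack variable, and $C_jx=x$. Its objective is any one satisfying (A3).

Its divisions are plants with capacities $t_j$, and its rows are markets with demands $b_i$. For this firm

$$w_r=1/r!,\qquad r\in Z.\tag{4}$$

This is a case of Postnikov's formula for sums of simplices [14], and it can be checked directly. A full-dimensional cell is the image of a product of simplices, and its volume is a positive integer divided by $r!$. So $w_r\ge1/r!$ on $Z$. Each $K_j$ lies in the standard simplex of $\mathbb R^m$, and $p$ copies of that simplex have volume polynomial $(\sum t_j)^m/m!$. So (V1) gives $w_r\le1/r!$.

For $\rho\in B$ let $F(\rho)$ be the smallest face of $B$ containing $\rho$. A coordinate that vanishes at $\rho$ vanishes on all of $F(\rho)$. Define

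$$\kappa=\sup_{\rho\in B}\ \min_{\nu\text{ a vertex of }F(\rho)}D(\nu,\rho),\qquad N=\binom{m+p-1}{p-1}.$$

Both numbers depend only on the pattern. We have $|Z|\le N$ and $\ln N\le p\ln(e+em/p)$. The next theorem is our main result.

THEOREM 3. *For any pattern:*

*(a) every firm satisfies $\inf_t\Pi(t)\le Ne^{-\kappa}$;*

*(b) the transportation firm satisfies $\Pi(t)\ge N^{-2}e^{-\kappa}$ for all $t$.*

PROOF. (a) Take any $\rho\in B$ and let $F=F(\rho)$, which is the convex hull of $Z\cap F$. Consider

$$y\mapsto\ln\sum_{r\in Z\cap F}w_re^{y\cdot(r-\rho)}$$

on the space of directions of $F$. All these $w_r$ are positive and $\rho$ is relatively interior to $F$. The function therefore tends to infinity with $|y|$ and has a minimum. At the minimum, the distribution $Q$ on $Z\cap F$ proportional to $w_re^{y\cdot r}$ has mean $\rho$.

Choose $a$ so that $F$ is the set where $a\cdot r$ is largest on $B$, and put $t_j=\exp(y_j+sa_j)$. As $s\to\infty$, the distribution of $r$ tends to $Q$. Inequality (3) passes to the limit, so $Q(\nu)\le e^{-D(\nu,\rho)}$ at each vertex of $F$. Thus

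$$\inf_t\Pi(t)\le\sum_{\nu\text{ a vertex of }F}Q(\nu)\le N\exp\big(-\min_\nu D(\nu,\rho)\big).$$

Since $\rho$ was arbitrary, (a) follows.

(b) Given $t$, let $\rho$ now be a maximizer of $\Phi(x)=\sum x_j\ln(t_j/x_j)$ on $B$. Choose a vertex $\nu$ of $F(\rho)$ with $D(\nu,\rho)\le\kappa$. The restriction of $\Phi$ to $F(\rho)$ is differentiable at $\rho$, and its derivative there is zero. Since $\sum(\nu_j-\rho_j)=0$, this gives $\sum_{\rho_j>0}(\nu_j-\rho_j)\ln(t_j/\rho_j)=0$. Consequently

$$\Phi(\nu)=\Phi(\rho)-D(\nu,\rho)\ge\Phi(\rho)-\kappa .$$

For $r\in Z$, the number $(m!/r!)\prod(r_j/m)^{r_j}$ is the largest of the $N$ terms in the expansion of $(\sum r_j/m)^m=1$ [4, §11.1]. It therefore lies between $1/N$ and 1. With $\gamma=m^m/m!$ we obtain

$$N^{-1}\gamma e^{\Phi(r)}\le t^r/r!\le\gamma e^{\Phi(r)}.$$

By (4), $f(t)\le N\gamma e^{\Phi(\rho)}$, while the term belonging to $\nu$ is at least $N^{-1}\gamma e^{\Phi(\rho)-\kappa}$. Their ratio gives (b). Q.E.D.

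The two bounds agree in the exponent when $\kappa$ is large compared with $\ln N$. We next estimate $\kappa$. Call a pattern *symmetric* if every permutation of the divisions leaves it unchanged up to a renumbering of rows.

THEOREM 4. *(a) For a symmetric pattern, $\kappa=\sum_j\nu_j\ln(p\nu_j/m)$, where $\nu$ is any vertex of $B$.*

*(b) For every pairwise pattern, $\kappa\ge m/(1152L^2)$, where $L=\log_2(3p)$.*

PROOF. (a) The vertices are the permutations of one vector, so $\sum\nu_j\ln\nu_j$ is the same for all of them. Their average is $(m/p,\dots,m/p)$, and this choice of $\rho$ shows that $\kappa$ is at least the stated value. For any other $\rho$, let $\nu$ be a vertex of $F(\rho)$ maximizing $\sum_{\rho_j>0}\nu_j\ln\rho_j$. Then

$$\sum\nu_j\ln\rho_j\ge\sum\rho_j\ln\rho_j\ge m\ln(m/p)$$

by Jensen's inequality. This gives the opposite bound.

(b) We use the familiar device of removing sparse cuts repeatedly [11]. Give division $j$ the weight $|E_j|+m/p$, so that the total weight is $3m$. Put $\alpha=1/(6L)$. Start with all divisions in one group, and split a group whenever it has two parts joined by fewer rows than $\alpha$ times the weight of the lighter part. A division belongs to the lighter part at most $L$ times. Hence at most $3m\alpha L=m/2$ rows are cut altogether.

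Order the final groups. Give each cut row to its later division, and share every other row equally between its two divisions. The resulting vector $\rho$ is the center of a face of $B$. The vertices of this face are the $\nu(\sigma)$ for orderings that respect the order of the groups.

Fix such an ordering and a group $T$ with $m_T>0$ internal rows. Let $j$ be the first member at which the accumulated weight reaches half the weight of $T$. The members before $j$ weigh at most half as much as $T$, and so do those after $j$. Together they weigh at least $m_T$, because every internal row involves a member other than $j$. Thus $T$ has a split into an initial segment $S$ and the rest whose lighter part weighs at least $m_T/2$.

At least $\alpha m_T/2$ rows cross this split. Each contributes $1/2$ to $\rho(S)-\nu(S)$, and all other rows contribute zero. Summing over groups gives $\delta(\rho,\nu)\ge\alpha m/8=m/(48L)$. Pinsker's inequality [4], in the form $D(\nu,\rho)\ge2\delta(\rho,\nu)^2/m$, completes the proof. Q.E.D.

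It follows that, for large $p$, every firm with a pairwise pattern and $m\ge p\ln^3p$ has sizes at which $\Pi\le\exp(-cm/\ln^2p)$, where $c>0$ is an absolute constant.

The *complete* pattern has one row for each pair of divisions, so $m=p(p-1)/2$. Here the exponent is explicit.

COROLLARY. *Every firm with the complete pattern has sizes at which all elasticities are equal. At these sizes*

$$\Pi\le p!\,(\sqrt e/2)^m,$$

*and with probability at least $1-e^{-p}$ every ordering needs at least $m/4-\sqrt{mp}$ goals. The transportation firm has $\Pi\ge(\sqrt e/2)^{m+O(p\ln p)}$ at all sizes.*

PROOF. The vertices are the permutations of $(0,1,\dots,p-1)$. Their average $\rho$ is relatively interior to $B$, so the first step in the proof of Theorem 3(a) supplies the sizes $t_j=e^{y_j}$. With $n=p-1$,

$$\kappa=D(\nu,\rho)=m\ln2+\sum_{k=1}^nk\ln(k/n).$$

The last sum is $n^2$ times a trapezoidal approximation to $\int_0^1x\ln x\,dx=-1/4$. It equals $-n^2/4+O(p)$, and by convexity it is at least $-n^2/4\ge-m/2$. Also $\delta(\rho,\nu)=\lfloor p^2/4\rfloor/2\ge m/4$. Now apply Theorems 2 and 3(b). Q.E.D.

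The transportation firm is also extremal in an exact sense, with no error factor.

THEOREM 5. *Compare any firm, at any sizes, with the transportation firm of the same pattern, at any sizes. If every ordering succeeds at least as often in the first as in the second, then $r$ has the same distribution in both.*

*In particular, if the pattern is symmetric and all orderings succeed equally often, then*

$$\Pi\le\sum_{\nu\text{ a vertex of }B}\frac1{\nu!}\Bigg/\sum_{r\in Z}\frac1{r!},\tag{5}$$

*with equality for the transportation firm with equal capacities.*

PROOF. For $r\in Z$ let $U_r$ be the probability of $r$ in the first firm divided by that in the second. By (4), $U_r$ equals $r!\,w_r$ times the exponential of an affine function of $r$. Hence $U$ satisfies the inequalities (V3). Among the minimizers of $U$, choose $r$ with the greatest Euclidean length. We claim that it is a vertex.

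Take an assignment with count $r$. Draw an arc from $j$ to $k\ne j$ if some row assigned to $k$ involves $j$. If there is no directed cycle, an ordering compatible with the arcs has $\nu(\sigma)=r$, as claimed.

Otherwise take a simple cycle. Its arcs come from distinct rows. Reassigning the row of one arc to the tail of that arc changes the count by a difference $h$ of two unit vectors. Doing so instead for all the other arcs changes it by $-h$. Thus $r\pm h\in Z$, and $U_r^2\ge U_{r+h}U_{r-h}$ forces both to be minimizers. One of them is longer than $r$, a contradiction.

By hypothesis $U\ge1$ at the vertices, so $U\ge1$ everywhere. Both distributions have total mass 1, and hence $U\equiv1$. A firm violating (5) would do strictly better than the transportation firm with equal capacities for every ordering, which is therefore impossible. Q.E.D.

¹ Rewriting the constraints does not help either. If a linear combination of the constraints is free of the variables of a later division $k$, then by (A2) it gives weight zero to every row in $E_k$.

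## 3. Application in Central Planning

The central unit can select an ordering before it knows the profit rates. Formula (1) ranks the orderings from the technologies and sizes alone. Moreover, suppose it chooses $\sigma$ to minimize $\delta(\rho,\nu(\sigma))$. By Theorem 2, for any given objective, the shortfall $\delta(r,\nu(\sigma))$ is within $2\sqrt{mp}$ of that of the best ordering with probability at least $1-e^{-p}$.

A planner may know the resource vector fairly well. With pass-over constraints, for instance, it may be close to zero. For a single linear program no comparable bound is then possible, since the whole distribution may lie in one cell. There is, however, a local theory when the linear program is a fine approximation of a smooth model.

Consider a sequence of firms with a common pattern, unit sizes, and profit functions

$$g_j^n(v)=\max\{(c_j^n-vC_j^n)x_j:x_j\in X_j^n\}.$$

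Assume that these converge pointwise, on an open convex set $\Lambda$ of prices, to twice continuously differentiable functions $g_j$. Let $H_j(v)$ be the Hessian of $g_j$. It is positive semidefinite and vanishes outside $E_j\times E_j$. Assume that $H=\sum H_j$ is positive definite on $\Lambda$. Then $b(v)=-\sum\nabla g_j(v)$ is a diffeomorphism onto an open set $\Omega$, with inverse $v(b)$. Define $Q_v$ by

$$\sum_rQ_v(r)z^r=\det\Big(\sum z_jH_j(v)\Big)\Big/\det H(v).\tag{6}$$

THEOREM 6. *Under these assumptions, let $b$ have any fixed density $\varphi$ on $\Omega$. The probability that the $n$th problem is feasible and has the vector $r$ tends to $\int\varphi(b)Q_{v(b)}(r)\,db$.*

PROOF. By approximation in $L^1$ we may suppose that $\varphi$ is continuous with compact support. Put $\psi(v)=\varphi(b(v))$, extended by zero outside $\Lambda$. Fix $z>0$ and let $G_z^n=\sum z_jg_j^n$. At sizes $z$, the vector $v$ is an equilibrium price for $b$ exactly when $-b\in\partial G_z^n(v)$.

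The Monge-Ampère measure $\mu_z^n$ gives a Borel set $S$ of prices the volume of $\partial G_z^n(S)$. A full-dimensional cell has just one equilibrium price, because $c_j-vC_j$ must vanish on the directions of $F_j$, and the images of these directions span $\mathbb R^m$. That price is the same at all sizes, while the volume of the cell is multiplied by $z^r$. Hence

$$\int\psi\,d\mu_z^n=\int\psi(v^n(b))\,z^{r^n(b)}\,db,\tag{7}$$

where $v^n$ and $r^n$ refer to unit sizes and infeasible $b$ contribute zero.

Pointwise convergence of finite convex functions on an open set is locally uniform, and it implies weak convergence of their Monge-Ampère measures [7, §1.2]. The left side of (7) therefore tends to

$$\int\psi(v)\det\Big(\sum z_jH_j\Big)dv=\int\varphi(b)\sum_rQ_{v(b)}(r)z^r\,db .$$

Equilibrium prices for $b$ are the minimizers of $\sum g_j^n(v)+vb$. For $b\in\Omega$ the limit of this function has a strict minimum at $v(b)$. Thus minimizers exist for large $n$, so that $b$ is feasible, and they tend to $v(b)$. By convergence of subdifferentials [15, Theorem 24.5], the functions $\psi(v^n(b))$ eventually vanish outside a fixed compact subset of $\Omega$. They consequently tend to $\varphi$ in $L^1$, and we may replace them by $\varphi$ in the limit of (7). The generating polynomials converge at every $z>0$, and so do their coefficients. Q.E.D.

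The limit does not depend on how the approximations are constructed. Expanding (6) by rows gives one determinant for each assignment. The one with count $\nu(\sigma)$ is block triangular, so

$$Q_v(\nu(\sigma))=\prod_j\det H_j[R_j]\Big/\det H,$$

where brackets denote a principal submatrix. Inequality (3) holds for $Q_v$ with $\rho_j=\operatorname{tr}(H^{-1}H_j)$, by the arithmetic-geometric mean inequality for eigenvalues. The probability bounds of Theorem 2 therefore hold locally as well. For pairwise patterns we also have an exact counterpart of Theorem 5.

THEOREM 7. *If the pattern is pairwise, then at every $v$ some ordering has $Q_v(\nu(\sigma))\le2^{-m}$. All orderings have exactly this value when each $H_j$ is the identity on $E_j$.*

PROOF. The second statement is immediate, as $H$ is then twice the identity. For the first, we may assume by continuity that each $H_j[E_j]$ is positive definite. Allow rows involving only one division, and let $q$ rows involve two. We show by induction on $p$ that

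$$\det H\ge2^q\min_\sigma\prod_j\det H_j[R_j(\sigma)].$$

The case $p=1$ is trivial. Let $I$ be the rows involving only division $p$, let $k=|E_p|-|I|$, and put $H'=H-H_p$. We have

$$\det(sH_p+H')=\det H\prod_l(\lambda_ls+1-\lambda_l),$$

where $\lambda_l\in[0,1]$ are the eigenvalues of $H^{-1}H_p$. Expansion by rows shows that the lowest and highest terms have degrees $|I|$ and $|E_p|$, with positive coefficients

$$\beta_0=\det H_p[I]\,\det H'[I^c],\qquad\beta_1=\det H_p[E_p]\,\det H'[E_p^c].$$

So exactly $k$ eigenvalues lie strictly between 0 and 1. Since $\lambda(1-\lambda)\le1/4$, we get $\det H\ge2^k\sqrt{\beta_0\beta_1}$. Apply the induction hypothesis to $H'[I^c]$ and $H'[E_p^c]$, each of which has $q-k$ shared rows. They correspond to putting division $p$ first and last, respectively. Q.E.D.

## 4. Numerical Examples

1. Two plants of unit capacity serve two markets. The feasible demands form the triangle $b\ge0$, $b_1+b_2\le2$, of area 2. With profits $c_1=(2,1)$ and $c_2=(0,0)$, the procedure succeeds, apart from boundaries, where $b_1+b_2<1$ or $b_1>1$. With $c_1=(1,0)$ and $c_2=(0,1)$ it succeeds where $b_1>1$ or $b_2>1$. The regions differ, but $\Pi=1/2$ in both cases.

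   More generally, let every row involve all $p$ divisions. Sizes that equalize the volumes of the $t_jK_j$ make all orderings equally successful, and (5) gives $\Pi\le p^{1-m}$. The transportation firm has $\Pi=\sum t_j^m/(\sum t_j)^m\ge p^{1-m}$. For this pattern the highest frequency that can be maintained over all sizes is exactly $p^{1-m}$.

2. Let the pattern be pairwise, with graph $G$, and take unit sizes. Suppose each $K_j$ is a unit cube, as when separate limits on each delivery determine what is feasible. The internal activities and profits may be anything consistent with our assumptions. By Theorem 1, $r$ is distributed as the indegree vector of a uniformly random orientation of $G$. It is a vertex exactly when the orientation is acyclic. Stanley's count of acyclic orientations [17] gives

   $$\Pi=|\chi_G(-1)|/2^m,$$

   where $\chi_G$ is the chromatic polynomial. This is 1 for a tree and $1-2^{1-p}$ for a ring. For the complete pattern it is $p!/2^m$, about $10^{-7}$ with ten divisions.

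3. Take the complete pattern with $p=4$. The set $Z$ consists of the 24, 4, 4 and 6 permutations of $(0,1,2,3)$, $(1,1,1,3)$, $(0,2,2,2)$ and $(1,1,2,2)$. They contribute $2$, $2/3$, $1/2$ and $3/2$ to the denominator of (5). No firm whose orderings are equally successful can therefore exceed $\Pi=3/7$, and the transportation firm attains this value. For $p=3$ and $p=5$ the values are $3/4$ and $360/1847$.

## 5. Conclusion

Under (A1)–(A3) and uniformly distributed resources, the frequency of hierarchical decomposition depends only on the sets of resource uses open to the divisions. The pattern of constraints limits the frequency that can be maintained over all sizes. No rule for choosing prices or orderings can exceed this limit, and the transportation problem comes within a factor $N^3$ of it. For fine approximations of smooth models, a determinantal formula gives the limiting frequency under any density on the resource vectors covered by the smooth model.

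The bounds concern exact attainment of the optimum by one pass through the problems $(\mathrm P_j)$. They do not measure the profit lost when the procedure fails. We also leave open whether the logarithmic factor in Theorem 4(b) is needed, and whether (5) remains true when only the elasticities are assumed equal.

## References

1. ANARI, N., JAIN, V., KOEHLER, F., PHAM, H. T. AND VUONG, T.-D., "Entropic Independence: Optimal Mixing of Down-Up Random Walks," *Proceedings of the 54th ACM Symposium on Theory of Computing*, 2022.
2. BETKE, U., "Mixed Volumes of Polytopes," *Archiv der Mathematik*, 58 (1992), 388–391.
3. CHARNES, A., CLOWER, R. W. AND KORTANEK, K. O., "Effective Control Through Coherent Decentralization with Preemptive Goals," *Econometrica*, 35 (1967), 294–320.
4. COVER, T. M. AND THOMAS, J. A., *Elements of Information Theory*, 2nd ed., Wiley, Hoboken, 2006.
5. DANTZIG, G. B. AND WOLFE, P., "Decomposition Principle for Linear Programs," *Operations Research*, 8 (1960), 101–111.
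6. GURVITS, L., "A Polynomial-Time Algorithm to Approximate the Mixed Volume within a Simply Exponential Factor," *Discrete and Computational Geometry*, 41 (2009), 533–555.
7. GUTIÉRREZ, C. E., *The Monge-Ampère Equation*, Birkhäuser, Boston, 2001.
8. HOEFFDING, W., "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58 (1963), 13–30.
9. HUBER, B. AND STURMFELS, B., "A Polyhedral Method for Solving Sparse Polynomial Systems," *Mathematics of Computation*, 64 (1995), 1541–1555.
10. HUH, J., "Volume Polynomials," arXiv:2601.13249, 2026.
11. KANNAN, R., VEMPALA, S. AND VETTA, A., "On Clusterings: Good, Bad and Spectral," *Journal of the ACM*, 51 (2004), 497–515.
12. KLATT, M., MUNK, A. AND ZEMEL, Y., "Limit Laws for Empirical Optimal Solutions in Stochastic Linear Programs," arXiv:2007.13473, 2020.
13. KYDLAND, F., "Hierarchical Decomposition in Linear Economic Models," *Management Science*, 21 (1975), 1029–1039.
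14. POSTNIKOV, A., "Permutohedra, Associahedra, and Beyond," *International Mathematics Research Notices* (2009), 1026–1106.
15. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, 1970.
16. SCHNEIDER, R., *Convex Bodies: The Brunn-Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge, 2014.
17. STANLEY, R. P., "Acyclic Orientations of Graphs," *Discrete Mathematics*, 5 (1973), 171–178.
18. WALKUP, D. W. AND WETS, R. J.-B., "Lifting Projections of Convex Polyhedra," *Pacific Journal of Mathematics*, 28 (1969), 465–475.
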